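# The Oracle Cost of Bounding Rectangles for the Ratio-of-Uniforms Method

Claude

*Autonomous unpublished manuscript*

---

Several Ratio-of-Uniforms samplers begin by enclosing their sampling region in an axis-parallel rectangle. We ask how many density evaluations this setup needs in dimension $n$ when the mode is known and every edge may be too long by a factor $\alpha$. We consider randomized algorithms that work for all log-concave densities whose regions have polynomially bounded aspect ratio. For fixed $\alpha>1$ they need $\Omega(n^3/\log^2 n)$ evaluations, so computing the faces one by one is optimal up to logarithms. This cost arises on a density within total variation distance $n^{-2}$ of the standard normal. For growing $\alpha$ we prove, up to logarithms, a lower bound $n^2+n^3/\alpha^3$ and an upper bound $n^2+n^3/\alpha^2$. These meet again for $\alpha\ge\sqrt n$. For positive densities with a gradient oracle, the complexity is $n^2/\alpha$ up to one logarithmic factor throughout $8\le\alpha\le n$.

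Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: ratio-of-uniforms method, bounding rectangle, oracle complexity, lower bounds, log-concave distributions

---

## 1. INTRODUCTION

An automatic generator has to learn its target distribution from a subroutine that evaluates the density, and part of this work is done before the first point is drawn. The algorithm HITRO-box of Karawatzki et al. [2005] runs Hit-and-Run in the Ratio-of-Uniforms region and starts by computing a bounding rectangle for it. Their coordinate-direction variant needs this rectangle too. They found in experiments that it is the most expensive step in high dimensions. They also note that the rectangle may be larger than the minimal one, and they liken its computation to a burn-in phase (see their §§4.4, 4.6 and 4.8).

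Each of the $2n$ unknown faces is the solution of a convex optimization problem. One such problem can be solved with about $n^2$ evaluations [Lee et al. 2018], so about $n^3$ suffice in total. Nearly quadratic lower bounds for a single problem were obtained recently: by Kerger [2026] for deterministic algorithms with exact function values, by Zhang et al. [2026] for randomized ones, and by Vempala [2026] for linear optimization with a membership oracle. These bounds cannot simply be added, because all faces belong to the same region. For instance, $n(n+1)/2$ evaluations determine a centered multinormal density and hence its whole rectangle. Liu et al. [2026] prove a nearly cubic lower bound for a different task, isotropic rounding, where the difficulty is to locate the centroid.

In this article we show that, in the worst case, the faces do have to be paid for separately. A rectangle whose edges are right within any constant factor costs $\Omega(n^3/\log^2 n)$ evaluations. The density on which this happens is symmetric, and exact independent samples from it cost $1+O(n^{-2})$ evaluations each. We also give algorithms that share work among the faces when the edges may be polynomially too long. With gradients this sharing is optimal up to a logarithmic factor. With density values alone, a gap remains for intermediate factors $\alpha$.

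Section 2 fixes the model and summarizes the bounds. The hard densities are constructed in Sect. 3, and the algorithms are presented in Sect. 4.

## 2. THE BOUNDING RECTANGLE

Let $f$ be a multiple of a density on $\mathbb R^n$, with mode $0$ and $f(0)=1$. Its Ratio-of-Uniforms region is

$$\mathcal A(f)=\{(u,v)\in\mathbb R^{n+1}: 0<v<f(u/v)^{1/(n+1)}\}.$$

If $(U,V)$ is uniform on $\mathcal A(f)$, then $U/V$ has density proportional to $f$ [Wakefield et al. 1991]. The region is convex exactly when $f^{-1/(n+1)}$ is convex, in particular when $f$ is log-concave [Karawatzki et al. 2005]. The minimal bounding rectangle has $0\le v\le1$, and its other faces lie at

$$u_i^-=\inf_x x_if(x)^{1/(n+1)},\qquad u_i^+=\sup_x x_if(x)^{1/(n+1)}. \tag{1}$$

Write $w_i(S)$ for the width of a set $S$ along the $i$th axis. An *$\alpha$-rectangle* is an axis-parallel rectangle $R\supseteq\mathcal A(f)$ with $w_i(R)\le\alpha\, w_i(\mathcal A(f))$ for every $i$.

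Let $\mathcal C(n,\gamma)$ be the class of all $f$ for which $\mathcal A(f)$ is convex and lies between the balls of radii $1/\gamma$ and $\gamma$ around $(0,\frac12)$, the starting point of HITRO. Let $\mathcal L(n,\gamma)$ be the subclass of everywhere positive log-concave $f$. A *value oracle* returns the exact real number $f(x)$. A *gradient oracle*, defined for $f\in\mathcal L(n,\gamma)$, also returns some subgradient of $-\log f$ at $x$.

Algorithms know $n$, $\gamma$ and $\alpha$, and may be adaptive and randomized. Only oracle calls are counted. An algorithm is *$\alpha$-correct* on a class if, for every member and every oracle of the given type, it returns an $\alpha$-rectangle with probability at least $2/3$. We prove the following bounds.

| Oracle | Lower bound, $\gamma\ge4\alpha n^2$ | Upper bound |
|---|---|---|
| value | $\Omega\big(\frac{n^2}{\log n}+\frac{n^3}{\alpha^3\log^2n}\big)$ on $\mathcal L$, $\alpha\ge1$ | $O\big((n^2+\frac{n^3}{\alpha^2})\log^8(n\gamma)\big)$ on $\mathcal C$, $\alpha\ge16$ |
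| gradient | $\Omega\big(\frac{n^2}{\alpha}\big)$ on $\mathcal L$, $1\le\alpha\le n$ | $O\big((n+\frac{n^2}{\alpha})\log\gamma\big)$ on $\mathcal L$, $\alpha\ge8$ |

For fixed $\alpha\in(1,16)$, applying the method of Lee et al. [2018] to each face takes $n^3\log^{O(1)}(n\gamma)$ value calls.

Throughout, $B$ is the Euclidean unit ball, $|\cdot|$ is the Euclidean norm, and $g$ is a standard normal vector. All implied constants are absolute.

## 3. THE LOWER BOUNDS

In this section $n$ exceeds a sufficiently large absolute constant, $\alpha\ge1$, and $\gamma\ge4\alpha n^2$. The word *correct* means $\alpha$-correct on $\mathcal L(n,\gamma)$.

### 3.1 Hidden Points

Call a convex body $K\subset\mathbb R^n$ *admissible* if $(\alpha n)^{-1}B\subseteq K\subseteq\alpha nB$. With its gauge $p_K(x)=\inf\{s>0:x\in sK\}$ we associate

$$f_K(x)=\exp(-p_K(x)^2/2).$$

Then $f_K\in\mathcal L(n,\gamma)$. Indeed, all points of $\mathcal A(f_K)$ satisfy $|u|\le\alpha n\sqrt{(n+1)/e}$. Conversely, $|u|\le1/(4\alpha n)$ and $|v-\frac12|\le\frac14$ imply $f_K(u/v)\ge e^{-1/2}>v^{n+1}$.

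Optimizing (1) along rays gives

$$w_i(\mathcal A(f_K))=\sqrt{(n+1)/e}\;w_i(K),\qquad i\le n. \tag{2}$$

We describe $K$ by inequalities $\ell(x)\le1$, where $\ell$ ranges over a compact family of linear functionals. Thus $p_K(x)=\max_\ell\ell(x)$. Fix a maximizer $\ell_x$ for every $x$, and let the gradient oracle return $p_K(x)\ell_x$. A point $x\ne0$ *exposes* a point $q$ if $\ell_x(q)>1$.

**LEMMA 3.1.** *Let $K$ and $K'=\operatorname{conv}(K\cup\{q\})$ be admissible, with $w_i(K')>\alpha w_i(K)$ for some $i$. Suppose a correct algorithm makes at most $T/12$ calls in expectation on $f_K$. Then, with probability at least $1/4$, one of its first $T$ calls exposes $q$. This holds for either oracle.*

**PROOF.** If $\ell_x(q)\le1$, then $\ell_x\le1$ on $K'$. Hence $\ell_x\le p_{K'}\le p_K$, with equality at $x$. So there is an oracle for $f_{K'}$ that agrees with the one for $f_K$ at all points that do not expose $q$.

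Run the algorithm on both oracles with the same random numbers. With probability at least $2/3-1/12$, the run on $f_K$ succeeds within $T$ calls. If it does so without exposing $q$, the other run returns the same rectangle, which is wrong for $f_{K'}$ by (2). This has probability at most $1/3$. $\square$

### 3.2 Maxima of Normal Vectors

Let $a_{ij}$, for $i\le M$ and $j\le m$, be independent standard normal vectors in $\mathbb R^k$. Put

$$N=Mm,\qquad S_i=m^{-1/2}\sum_{j=1}^m a_{ij}.$$

For $x=(t,y)\in\mathbb R^M\times\mathbb R^k$ consider

$$p(x)=\max\Big\{\psi_0(x),\ \max_{i,j}\psi_{ij}(x,a_{ij}\cdot y)\Big\}, \tag{3}$$

where the $\psi$'s are deterministic and continuous, and each $\psi_{ij}$ is convex in its last argument.

The next lemma is a version for many blocks of the posterior mean energy method of Zhang et al. [2026]. The idea of recording the active index, the resulting product posterior, and an estimate of the form (5) are theirs. We include a short proof that obtains (5) by summing over index sequences.

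**LEMMA 3.2.** *Suppose an algorithm evaluates $p$ at $T$ points. For $\tau>0$, let $H_i$ be the event that one of these points has $y\neq0$ and $|S_i\cdot y|\ge\tau|y|$. Then*

$$\sum_{i=1}^M\mathbf P(H_i)\le\frac{16\,T\log(2N+2)}{m\tau^2}+2MTe^{-\tau^2/8}. \tag{4}$$

**PROOF.** By conditioning on its random numbers we may assume that the algorithm is deterministic. Renumber the vectors as $a_1,\dots,a_N$ and collect them in $A\in\mathbb R^{Nk}$. For each call, record the smallest index $J\in\{0,\dots,N\}$ attaining the maximum in (3) and, if $J\geq1$, the number $a_J\cdot y$. The complete record $Z$ determines all points and answers. Put $\mu=\mathbf E[A\mid Z]$.

For $\sigma\in\{0,\dots,N\}^T$ define the *$\sigma$-run* by answering the $s$th call with the term of index $\sigma_s$, whether or not it is maximal. The algorithm is extended arbitrarily to impossible answers. This run measures at most $T$ adaptively chosen linear functionals of $A$. Let $Z_\sigma$ be their values and $\Pi_\sigma$ the orthogonal projection onto their span. If we orthonormalize the functionals in order, each new coordinate is standard normal given the earlier ones. Consequently

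$$\mathbf E\exp(|\Pi_\sigma A|^2/4)\le2^{T/2},$$

and, given $Z_\sigma$, the vector $G_\sigma=A-\Pi_\sigma A$ is standard normal in $\ker\Pi_\sigma$.

Let $E_\sigma$ be the event that the true index sequence is $\sigma$. Equivalently, $\sigma_s$ is the smallest maximizing index at the $s$th point of the $\sigma$-run, for every $s$. On $E_\sigma$ the two runs coincide. Given $Z_\sigma$, this event is a list of inequalities, each of which is either already decided or confines one $a_\nu$ to a convex set. Each measured functional also involves only one $a_\nu$. Therefore:

($*$) Given $Z$, the $a_\nu$ are independent. Each is a standard normal vector in an affine subspace, conditioned on a convex set of positive probability.

Put $\omega_\sigma=\mathbf P(E_\sigma\mid Z_\sigma)$. On $E_\sigma$ we have the orthogonal decomposition $\mu=\Pi_\sigma A+\mu'$, where $\mu'=\mathbf E[G_\sigma\mid Z_\sigma,E_\sigma]$. Jensen's inequality gives

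$$e^{|\mu'|^2}\le\mathbf E\big[e^{\mu'\cdot G_\sigma}\mid Z_\sigma,E_\sigma\big]\le e^{|\mu'|^2/2}/\omega_\sigma .$$

In particular $e^{|\mu'|^2/4}\le1/\omega_\sigma$, and so

$$\mathbf Ee^{|\mu|^2/4}\le\sum_\sigma\mathbf E\Big[\frac{\mathbf 1_{E_\sigma}}{\omega_\sigma}\,e^{|\Pi_\sigma A|^2/4}\Big]\le(N+1)^T2^{T/2}.$$

Another application of Jensen's inequality yields

$$\mathbf E|\mu|^2\le4T\log(2N+2). \tag{5}$$

By ($*$), $\mathbf E[\mu_\nu\cdot\mu_{\nu'}]=\mathbf E[a_\nu\cdot a_{\nu'}]=0$ for $\nu\ne\nu'$. Thus the vectors $\bar S_i=\mathbf E[S_i\mid Z]$ satisfy $\sum_i\mathbf E|\bar S_i|^2=\mathbf E|\mu|^2/m$. By Markov's inequality, $\sum_i\mathbf P(|\bar S_i|\ge\tau/2)$ is at most the first term of (4).

A standard normal vector conditioned on a convex set has covariance at most the identity, and the same holds for all its exponential tilts [Brascamp and Lieb 1976]. Its centered linear functionals of norm one therefore have moment generating function at most $e^{s^2/2}$. By ($*$), each queried $y\ne0$ satisfies

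$$\mathbf P\big(|(S_i-\bar S_i)\cdot y|\ge\tau|y|/2\mid Z\big)\le2e^{-\tau^2/8}.$$

Summing over the calls and over $i$ gives the second term. $\square$

### 3.3 A Nearly Normal Density

We now hide about $n/2$ points, one for each of the first $n/2$ coordinates. Each is guarded by its own block of random slabs. All blocks act on the same variables $y$, but no slab cuts off any of the hidden points.

**THEOREM 3.3.** *Let $\alpha^3\le n/(10^4\log n)$. For every correct algorithm with a value oracle there is an $f\in\mathcal L(n,\gamma)$ on which its expected number of calls is*

$$\Omega\Big(\frac{n^3}{\alpha^3\log^2n}\Big).$$

*Moreover, $f$ is even and $f(x)\le e^{-|x|^2/2}$, with equality on a set of standard normal probability at least $1-n^{-2}$.*

**PROOF.** Take $M=\lfloor n/2\rfloor$, $k=n-M$, and

$$\Lambda=4\sqrt{\alpha\log n},\qquad m=\Big\lfloor\frac{n}{1100\,\alpha^2\log n}\Big\rfloor,\qquad\tau=\frac1{12}\sqrt{\frac n\alpha}.$$

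The assumption on $\alpha$ gives $m\ge n/(2200\alpha^2\log n)\ge4\alpha$. Define

$$K=\big\{x=(t,y):\ |x|\le1,\ \ \sqrt n\,|t_i|\le2\Lambda,\ \ |\sqrt n\,t_i+a_{ij}\cdot y|\le\Lambda\ \text{ for all }i,j\big\}.$$

Its gauge has the form (3). The hidden points are

$$q_i=\sqrt\alpha\,\Big(\frac{|S_i|}{\sqrt{mn}}\,e_i,\ -\frac{S_i}{|S_i|}\Big),\qquad i\le M.$$

*A good event.* At $q_i$ the functional $\sqrt n\,t_{i'}+a_{i'j}\cdot y$ takes the value

$$-\sqrt\alpha\,\Big(a_{ij}-\frac{S_i}{\sqrt m}\Big)\cdot\frac{S_i}{|S_i|}\quad(i'=i),\qquad\qquad-\sqrt\alpha\;a_{i'j}\cdot\frac{S_i}{|S_i|}\quad(i'\ne i).$$

The vector $a_{ij}-S_i/\sqrt m$ is independent of $S_i$. So all these values are centered normal with variance at most $\alpha$. There are at most $n^3$ of them, and each exceeds $\Lambda$ in absolute value with probability at most $2n^{-8}$.

Let $\mathcal G$ be the event that none does, that $\sqrt n/2\le|S_i|\le\sqrt n$ for all $i$, and that $|a_{ij}|\le\sqrt n$ for all $i,j$. By the $\chi^2$ tail bounds, $\mathbf P(\mathcal G)\ge1/2$. On $\mathcal G$ the bodies $K$ and $K_i=\operatorname{conv}(K\cup\{q_i\})$ are admissible, since $K\supseteq n^{-1/2}B$ and $|q_i|\le\sqrt{2\alpha}$. Furthermore,

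$$w_i(K_i)\ge\tfrac12\sqrt{\alpha/m}>4\alpha\Lambda/\sqrt n\ge\alpha\,w_i(K).$$

*Exposing $q_i$.* Suppose $\mathcal G$ holds and $x$ exposes $q_i$. The random slabs all contain $q_i$, so only two kinds of maximizer are possible.

If $\ell_x=x/|x|$, then $x\cdot q_i>|x|$. The $t$-part of $q_i$ has length at most $\sqrt{\alpha/m}\le1/2$. Hence

$$|S_i\cdot y|>\frac{|S_i|\,|x|}{2\sqrt\alpha}\ge\tau|x|.$$

Otherwise $\ell_x$ is the functional $\sqrt n\,t_i/(2\Lambda)$. Its maximality gives $\sqrt n\,t_i\ge2\Lambda|x|$ and $\sqrt n\,t_i+a_{ij}\cdot y\le\sqrt n\,t_i/2$ for every $j$. Hence $a_{ij}\cdot y\le-\Lambda|x|$ for every $j$, and

$$|S_i\cdot y|\ge\Lambda\sqrt m\,|x|\ge\tau|x|.$$

In both cases $y\ne0$ and $|S_i\cdot y|\ge\tau|y|$.

*Counting the calls.* Let

$$T=\Big\lfloor\frac{Mm\tau^2}{256\log(2N+2)}\Big\rfloor=\Omega\Big(\frac{n^3}{\alpha^3\log^2n}\Big). \tag{6}$$

Since $T\le n^3$ and $\tau^2\ge n^{2/3}/144$, the right side of (4) is less than $M/8$. Suppose the algorithm made at most $T/12$ calls in expectation for every outcome in $\mathcal G$. Then Lemma 3.1 would give $\mathbf P(H_i)\ge1/8$ for all $i$, contradicting (4). So its expected cost exceeds $T/12$ on some $f=f_K$ arising from $\mathcal G$.

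*Closeness to the normal distribution.* The body $K$ is symmetric and $p_K(x)\ge|x|$, with equality when $x/|x|\in K$. It is cut from $B$ by at most $n^2/2$ slabs, each of half-width at least $\Lambda/\sqrt{2n}$. A uniform unit vector leaves a given slab with probability at most $2e^{-\Lambda^2/4}\le2n^{-4}$. A union bound completes the proof. $\square$

For this $f$, rejection from the standard normal distribution accepts with probability at least $1-n^{-2}$. In particular, the two distributions are within total variation distance $n^{-2}$.

### 3.4 Very Large Rectangles

A single block inside a cone shows that a nearly quadratic cost persists however large $\alpha$ is. This is a variant of the bounds for one objective cited in Sect. 1.

**THEOREM 3.4.** *For every $\alpha\ge1$, every correct algorithm with a value oracle makes $\Omega(n^2/\log n)$ calls in expectation on some $f\in\mathcal L(n,\gamma)$.*

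**PROOF.** Take $M=1$, $k=n-1$, $m=\lfloor n/6\rfloor$ and $\tau=\sqrt m/3$. Let $K$ have the gauge

$$p_K(t,y)=\max\Big\{t/2,\ |y|-t,\ \max_j\,(t+a_{1j}\cdot y)\Big\}.$$

On $K$ we have $-1\le t\le2$ and $|y|\le3$.

Let $\theta$ be the shortest vector with $a_{1j}\cdot\theta=-1$ for all $j$. The mean of the inverse Wishart distribution gives $\mathbf E|\theta|^2=m/(k-m-1)\le1/4$. So with probability at least $1/2$ we have $|\theta|\le1$ and $|a_{1j}|\le2\sqrt n$ for all $j$. On this event $q=4\alpha(1,\theta)$ meets the assumptions of Lemma 3.1, and $t/2$ is the only defining functional that exceeds $1$ at $q$.

If $x$ exposes $q$, then $p_K(x)=t/2>0$. Thus $|y|\le3t/2$ and $a_{1j}\cdot y\le-t/2\le-|y|/3$ for all $j$. It follows that $y\ne0$ and $|S_1\cdot y|\ge\tau|y|$. The counting argument above now applies with $T=\lfloor m\tau^2/(256\log(2m+2))\rfloor=\Omega(n^2/\log n)$. $\square$

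Outside the range of Theorem 3.3 we have $n^3/(\alpha^3\log^2n)=O(n^2/\log n)$. The two theorems together therefore give the first lower bound in the table.

### 3.5 Gradients

A gradient reveals a whole constraint at once. Against this oracle we use sparse one-sided constraints, because each hidden point can be guarded by more of them.

**THEOREM 3.5.** *For $1\le\alpha\le n$, every correct algorithm with a gradient oracle makes $\Omega(n^2/\alpha)$ calls in expectation for some $f\in\mathcal L(n,\gamma)$ and some gradient oracle for $f$.*

**PROOF.** Take $M=\lfloor n/2\rfloor$ and $k=n-M$. Include each pair $(i,j)$, $i\le M$, $j\le k$, in a set $I$ independently with probability $\rho=1/(20\alpha)$. Let $K$ have the gauge

$$p_K(x)=\max\Big\{p_0(x),\max_{(i,j)\in I}(t_i-y_j)\Big\},\qquad p_0(x)=\max\Big\{\frac{\|t\|_\infty}2,\frac{2\|y\|_1}k\Big\}.$$

Put $I_i=\{j:(i,j)\in I\}$ and $q_i=5\alpha(e_i,\mathbf 1_{I_i})$. With probability at least $1/2$, the set $I_i$ has at most $k/(10\alpha)$ elements. In that case $t_i/2$ is the only defining functional that exceeds $1$ at $q_i$. Both $K$ and $\operatorname{conv}(K\cup\{q_i\})$ are admissible, and $w_i(K)\le4$, so Lemma 3.1 applies.

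The oracle selects $\ell_x$ as follows. It inspects the pairs with $t_i-y_j>p_0(x)$ in order of decreasing $t_i-y_j$, and stops at the first member of $I$. If there is none, it takes a maximizer for $p_0$. Ties are broken by a fixed rule.

A pair inspected for the first time belongs to $I$ with probability $\rho$, independently of the past. Each call finds at most one member. Hence $T$ calls inspect at most $T/\rho$ distinct pairs in expectation.

Suppose $x\ne0$ and $\ell_x=t_i/2$. Then $t_i=2p_0(x)$, so every pair $(i,j)$ with $y_j<p_0(x)$ has been inspected. There are at least $k/2$ such pairs, because $\|y\|_1\le kp_0(x)/2$.

If the expected cost is at most $T/12$ for every $I$, then for each $i$ this happens within $T$ calls with probability at least $1/8$. Therefore $Mk/16\le T/\rho$, that is, $T\ge Mk/(320\alpha)$. $\square$

*Remark.* The generalized Ratio-of-Uniforms method with parameter $r>0$ replaces the exponent in (1) by $r/(rn+1)$. This changes only the constant in (2). All three lower bounds thus hold for every $r$, for algorithms that succeed on the densities $f_K$ with admissible $K$.

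## 4. THE ALGORITHMS

Put $d=n+1$ and $\Gamma=\gamma^2$. From now on $K$ denotes the region $\mathcal A(f)$, translated and scaled so that $B\subseteq K\subseteq\Gamma B$ in $\mathbb R^d$. One density evaluation tests membership in $K$.

We call a convex body $P$ *isotropic* if its uniform distribution has mean $0$ and identity covariance. Its support function is $h_P(\theta)=\max_{x\in P}\theta\cdot x$. We need two known results.

**THEOREM 4.1** [GRÜNBAUM 1960]. *A halfspace that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume.*

One-dimensional marginals of an isotropic body have density at most $1$ [Lovász and Vempala 2007, Lemma 5.5]. So for isotropic $P$ and a unit vector $u$,

$$\operatorname{vol}(P\cap\{u\cdot x\le\tfrac16\})\le(1-\tfrac1e+\tfrac16)\operatorname{vol}P\le\tfrac56\operatorname{vol}P. \tag{7}$$

**THEOREM 4.2** [KANNAN ET AL. 1995; MILMAN 2015]. *An isotropic convex body $P\subset\mathbb R^d$ satisfies $P\subseteq(d+1)B$ and $\mathbf Eh_P(g)\le C_0\,d\log^2(1+d)$, with an absolute constant $C_0$.*

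The second bound is Milman's Theorem 1.2 for the centroid body $Z_d(P)$, a constant multiple of which contains $P$. It does not require symmetry.

### 4.1 A Common Outer Body

Both algorithms keep one convex body $P\supseteq K$ for all coordinates and improve it in *rounds*. In a round for coordinate $i$, let $z$ be the centroid of $P$ and let $w=w_i(P)$. Let $\eta(x)=\pm(x_i-z_i)$, with the sign chosen so that $\max_P\eta\ge w/2$. The round ends in one of three ways.

- (F) Two points of $K$ are found whose $i$th coordinates differ by at least $w/\alpha$.
- (V) $P$ is replaced by a convex body $P'$ with $K\subseteq P'\subseteq P$ and $\operatorname{vol}P'\le\frac56\operatorname{vol}P$.
- (W) The round concludes that $\eta\le w/4$ on $K$, and $P$ is replaced by $P\cap\{\eta\le w/4\}$.

---

**Algorithm 1** RECTANGLE

1. Set $P\leftarrow\Gamma B$.
2. For $i=1,\dots,d$: perform rounds for coordinate $i$ until one ends with (F).
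3. Return the minimal bounding rectangle of $P$.

---

Since $P$ only shrinks, the output is an $\alpha$-rectangle. Outcome (V) occurs $O(d\log\Gamma)$ times in total, because $B\subseteq P\subseteq\Gamma B$. Outcome (W) multiplies $w_i(P)$ by at most $3/4$, so it occurs $O(\log\Gamma)$ times per coordinate. Hence there are $O(d\log\Gamma)$ rounds.

### 4.2 Rounds with Gradients

We apply the center of gravity method [Levin 1965; Newman 1965] to a cap of $P$. A target that lies only a fraction $1/\alpha$ of the way to the boundary allows us to stop after $O(1+d/\alpha)$ cuts.

**THEOREM 4.3.** *For $\alpha\ge8$, a deterministic algorithm finds an $\alpha$-rectangle for every $f\in\mathcal L(n,\gamma)$ with $O((n+n^2/\alpha)\log\gamma)$ calls to a gradient oracle.*

**PROOF.** On $v>0$ the function $v f(u/v)^{-1/(n+1)}$ is convex, and $\mathcal A(f)$ is the set where it is less than $1$. One call gives its value and a subgradient. Points with $v\le0$ are separated trivially. So one call either confirms $x\in K$ or gives a halfspace that contains $K$ and has $x$ on its boundary.

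A round first tests $z$. If $z\notin K$, Theorem 4.1 gives (V). Otherwise put $H=\{\eta\ge w/\alpha\}$ and $P'=P$. Repeat the following step $J=\lceil18d/\alpha\rceil+4$ times, stopping early if $P'\cap H$ has volume zero. Test the centroid of $P'\cap H$. If it lies in $K$, end with (F). If not, intersect $P'$ with the separating halfspace.

If (F) has not occurred, then

$$\operatorname{vol}(P'\cap H)\le(1-1/e)^J\operatorname{vol}P.$$

If $\eta\le w/4$ on $P'$, end with (W). Otherwise choose $x^\circ\in P'$ with $\eta(x^\circ)>w/4$. Put $\lambda=4/\alpha\le1/2$ and $P'_+=P'\cap\{\eta\ge0\}$. Then $(1-\lambda)P'_++\lambda x^\circ\subseteq P'\cap H$, so

$$\operatorname{vol}P'_+\le e^{2\lambda d}(1-1/e)^J\operatorname{vol}P\le\tfrac16\operatorname{vol}P.$$

The rest of $P'$ has volume at most $(1-1/e)\operatorname{vol}P$ by Theorem 4.1. We obtain (V). Thus each of the $O(d\log\Gamma)$ rounds costs $O(1+d/\alpha)$ calls. $\square$

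### 4.3 Probes

Recovering every separating halfspace from density values would multiply this cost by about $d$. We do better by measuring only a few components of most normals. The following lemma is a variant of the reduction from separation to membership of Lee et al. [2018].

**LEMMA 4.4.** *Let $B\subseteq K\subseteq P\subseteq\Gamma B$, let $0<\varepsilon<1/2$, and put $L=\log(d\Gamma/\varepsilon)$. Pass to coordinates in which $P$ is isotropic, and let $\xi\in P$. A randomized procedure, the probe at $\xi$, uses $O(L^2)$ membership tests and does one of the following.*

*(a) It finds a point of $K$ within distance $\varepsilon$ of $\xi$.*

*(b) It fixes a vector $a$, not known to the algorithm, with $\frac12\le|a|\le1$ and $a\cdot(\xi'-\xi)\le\varepsilon$ for all $\xi'\in K$.*

*In case (b), for any vector $v$ independent of the probe's random numbers, $O(L)$ further tests estimate $a\cdot v$ with error at most $\varepsilon|v|$. The probe fails with probability at most $\varepsilon$. For each $v$, the probability that (b) occurs and the estimate fails is also at most $\varepsilon$.*

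**PROOF.** Let $x=z+Q\xi$ be the point in the original coordinates, where $Q$ is the square root of the covariance matrix of $P$. By Theorem 4.2 and $B\subseteq P\subseteq\Gamma B$, the eigenvalues of $Q$ lie in $[1/(d+1),\Gamma]$. The gauge $p$ of $K$ is convex and $1$-Lipschitz.

Let $\delta$ be a sufficiently high fixed power of $\varepsilon/(d\Gamma)$. Put $\sigma=\delta^2/d$ and draw $\tilde x=x+\sigma g$. Except with probability $\delta$ we have $|\tilde x-x|\le\delta$; otherwise we abort. If $\tilde x\in K$, we are in case (a).

If not, consider $b=\nabla p(\tilde x)$, which exists almost surely. It satisfies $1/\Gamma\le|b|\le1$. For all $x'\in K$ we have $b\cdot x'\le p(x')\le1\le p(\tilde x)=b\cdot\tilde x$, and hence $b\cdot(x'-x)\le\delta$.

For a fixed unit vector $v$ and $s=\sigma\delta^2$, convexity shows that

$$\Delta=\frac{p(\tilde x+sv)-p(\tilde x)}s-\nabla p(\tilde x)\cdot v\ge0.$$

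The function $x\mapsto\mathbf Ep(x+\sigma g)$ has second derivative at most $1/\sigma$ in every unit direction. So $\mathbf E\Delta\le\delta^2/2$, and $\Delta\le\delta/2$ except with probability $\delta$. Bisection along rays finds both values of $p$ within $s\delta/4$, using $O(L)$ tests. This gives $b\cdot v$ within $\delta$.

Put $\kappa=|Qb|\ge1/((d+1)\Gamma)$. For any $v$ we can now estimate $(Qb)\cdot v=b\cdot Qv$ with error at most $\kappa\,\delta(d+1)\Gamma^2|v|$. Do this for $O(L)$ independent standard normal vectors, and let $\hat\kappa$ be $3/2$ times the root mean square of the estimates. By the $\chi^2$ tail bounds and the choice of $\delta$, we have $\kappa\le\hat\kappa\le2\kappa$ except with probability $\varepsilon/2$. Then $a=Qb/\hat\kappa$ has the required properties. $\square$

### 4.4 Rounds with Density Values

Let $16\le\alpha\le16d$; for larger $\alpha$ we run the algorithm with $\alpha=16d$. Put $\varepsilon=(d\Gamma)^{-C_1}$, where $C_1$ is a sufficiently large constant. Within a round we use coordinates in which $P$ is isotropic, so that $z=0$ and $\eta$ is linear. Define

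$$\lambda=8/\alpha,\qquad D=\lambda\,(P\cap\{\eta\ge w/4\}),\qquad W=\max\{1,\lambda C_0d\log^2(1+d)\},$$

$$\beta=400W,\qquad\Phi(\theta)=\mathbf Eh_D(\theta+\beta g).$$

By Theorem 4.2, $\mathbf Eh_D(g)\le W$. The function $\Phi$ is smooth and convex, and $\nabla\Phi(\theta)=\mathbf E\nabla h_D(\theta+\beta g)$ lies in $D\subseteq P$.

The round combines this potential with random directional derivatives. The potential and the trace bound used below come from Abernethy et al. [2014]. For the gradient estimator see Nesterov and Spokoiny [2017].

---

**Algorithm 2** VALUE-ROUND

[ Test the centroid ]

1. Probe at $\xi=0$. In case (b) go to Step 4.

[ Search in $D$ ]

2. Perform $\lceil\log_2(1/\varepsilon)\rceil$ passes. Each pass sets $\theta\leftarrow0$ and repeats the following $\lceil80000\,W^2\rceil$ times:
   - Probe at $\xi=\nabla\Phi(\theta)$. In case (a) end with (F).
   - Estimate $a\cdot\xi$. If the estimate is at most $1/20$, go to Step 4.
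   - *Update:* draw a fresh $g$, obtain an estimate $s$ of $a\cdot g$, and set $\theta\leftarrow\theta-sg$.
3. End with (W).

[ Cut ]

4. Estimate all $d$ coordinates of $a$, obtaining $\hat a$. End with (V), taking $P'=\{\xi'\in P:\hat a\cdot\xi'\le1/15\}$.

---

**THEOREM 4.5.** *For $\alpha\ge16$, Algorithm 1 with these rounds is $\alpha$-correct on $\mathcal C(n,\gamma)$. It makes $O((n^2+n^3/\alpha^2)\log^8(n\gamma))$ calls to the value oracle.*

**PROOF.** We check the three outcomes, disregarding for the moment runs in which a probe or an estimate fails.

*Outcome (F).* We have found points of $K$ within $\varepsilon$ of $0$ and of some $\xi\in D$. Here $\eta(\xi)\ge2w/\alpha$. The norm of $\eta$ equals its standard deviation on $P$, which is at most $w$. So the values of $\eta$ at the two points differ by at least $2w/\alpha-2\varepsilon w\ge w/\alpha$.

*Outcome (V).* We have $|\hat a-a|\le\varepsilon\sqrt d$, so $|\hat a|\ge2/5$. For $\xi'\in K$,

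$$\hat a\cdot\xi'\le\tfrac1{20}+\varepsilon(d+2)+\varepsilon\sqrt d\,(d+1)\le\tfrac1{15}.$$

Thus $K\subseteq P'$. The cutting hyperplane is within distance $1/6$ of the origin, and (7) applies.

*Outcome (W).* Suppose its conclusion is false, so that some $\xi^\circ\in K$ has $\eta(\xi^\circ)>w/4$. We show that Step 3 is then unlikely to be reached. Put $\xi^*=\lambda\xi^\circ\in D$ and

$$\Psi(\theta)=\Phi(\theta)-\theta\cdot\xi^*.$$

Then $\Psi\ge0$ and $\Psi(0)\le400W^2$. Whenever an update is made, $a\cdot\xi\ge1/20-\varepsilon(d+1)$ and $a\cdot\xi^*\le\lambda(a\cdot\xi+\varepsilon)$. Since $\lambda\le1/2$,

$$a\cdot(\xi-\xi^*)\ge1/50. \tag{8}$$

Gaussian integration by parts gives

$$\operatorname{tr}\nabla^2\Phi(\theta)=\beta^{-1}\mathbf E[g\cdot\nabla h_D(\theta+\beta g)]\le W/\beta .$$

As the Hessian is positive semidefinite, its operator norm is also at most $W/\beta$.

Write $g=\zeta a/|a|+g_\perp$, where $\zeta$ is standard normal and independent of $g_\perp\perp a$. Then $(a\cdot g)g=\zeta^2a+\zeta|a|g_\perp$. Given $\zeta$, the last term is centered normal with covariance at most $\zeta^2I$. We use in turn Jensen's inequality, the sublinearity of $h_D$, and Taylor's theorem. With an independent standard normal $g'$,

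$$\begin{aligned}
\mathbf E[\Phi(\theta-(a\cdot g)g)\mid\zeta]
&\le\mathbf E_{g'}\,h_D\big(\theta-\zeta^2a+\sqrt{\beta^2+\zeta^2}\,g'\big)\\
&\le\Phi(\theta-\zeta^2a)+\frac{\zeta^2W}{2\beta}\\
&\le\Phi(\theta)-\zeta^2\,a\cdot\xi+\frac{(\zeta^4+\zeta^2)W}{2\beta}.
\end{aligned}$$

Averaging over $\zeta$ and using (8), we get

$$\mathbf E\,\Psi(\theta-(a\cdot g)g)\le\Psi(\theta)-\tfrac1{50}+\tfrac1{200}.$$

The function $\Psi$ is $(d+1)$-Lipschitz, because $D$ has diameter at most $d+1$. Replacing $a\cdot g$ by a successful estimate therefore adds at most $\varepsilon(d+1)|g|^2$, whose mean is at most $1/200$.

Set the potential to zero when the pass ends or a failure occurs; this can only decrease it. Each update then lowers its conditional expectation by at least $1/100$. So the expected number of updates up to that time is at most $40000\,W^2$. By Markov's inequality, a pass runs to completion without a failure with probability at most $1/2$. All passes do so with probability at most $\varepsilon$.

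*Total error and cost.* We abort if the number of rounds exceeds the bound of §4.1 or if $P$ ceases to contain $B$. Neither happens before the first error. With $L=\log(d\Gamma/\varepsilon)$ there are $O(dL)$ rounds, each with $O(LW^2)$ probes. For each probe, estimates can be requested only for $\xi$, $g$ and the $d$ coordinate vectors, all of which are independent of the probe's random numbers. The total error probability is therefore $O(d^2L^2W^2\varepsilon)$. This is less than $1/3$ when $C_1$ is large enough.

A round uses $O(W^2L^3+dL)$ membership tests, and $W^2=O(1+d^2L^4/\alpha^2)$. Multiplying by the number of rounds gives the stated bound. $\square$

## 5. CONCLUSION

The expense of the bounding rectangle that Karawatzki et al. [2005] observed is, in the worst case, inherent in the oracle model. For fixed $\alpha>1$ and polynomially bounded $\gamma\ge4\alpha n^2$, the rectangle costs $n^3$ density evaluations up to logarithms. Allowing a factor $\alpha=n^{o(1)}$ does not change the exponent. At $\alpha=\sqrt n$ all faces together can be had for the price of a single optimization, and larger polynomial factors save at most logarithms.

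The lower bounds cover every method that returns a true bounding rectangle, including stochastic optimization during burn-in. They do not apply to HITRO-plate, or to the variant that enlarges its rectangle only when a chord requires it, since neither has to enclose the region in a rectangle. Our results give a worst-case reason for preferring these two samplers.

Two limitations remain. We have counted only oracle calls, and have not addressed the arithmetic needed for centroids, covariances and $\nabla\Phi$. Also, for $\alpha=n^s$ with $0<s<1/2$, our bounds for the value oracle do not match: the exponent of $n$ lies between $\max\{2,3-3s\}$ and $3-2s$.
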